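\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{claim}{Claim}

\title{A Short Proof and a Correction of the Convergence Theorem for a\\
Conjugate Gradient Method with Non-Lipschitz Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Ni and Zhang state that the weak Wolfe conditions and an angle condition
drive the gradients to zero for every continuously differentiable function
that is bounded below. This statement cannot be proved at full strength,
because it is false. It fails for $f(x)=e^{-x}(2+\sin e^x)$, and on another
smooth function it fails for their own algorithm with its own line search. We
give a proof of a few lines that covers every case in which the statement is
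true: under the original hypotheses, the gradients tend to zero if and only if
$\nabla f$ is uniformly continuous on the set of iterates. The lower limit of
the gradient norms is zero in all cases, so the algorithm always meets its
stopping test.
\end{abstract}

\noindent\textbf{Keywords:} nonlinear conjugate gradient $\cdot$ Wolfe
conditions $\cdot$ strong convergence $\cdot$ counterexample

\section{Introduction}

Let $f:\mathbb{R}^n\to\mathbb{R}$ be a continuously differentiable function
to be minimized. A nonlinear conjugate gradient (NCG) method generates
\begin{equation}\label{ncg}
  x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,
\end{equation}
where $g_k=\nabla f(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$,
and $\|\cdot\|$ is the Euclidean norm. As usual, we consider infinite runs
with $g_k\ne0$, $d_k\neq 0$ and $\alpha_k>0$. A run converges \emph{globally}
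when $\liminf\|g_k\|=0$, and \emph{strongly} when $g_k\to0$.

\subsection{The step length}

For constants $0<\rho<\sigma<1$, the weak Wolfe conditions
\cite{W1969,W1971} read
\begin{align}
  f(x_{k+1})&\le f(x_k)+\rho\langle g_k,s_k\rangle,\label{w1}\\
  \langle g_{k+1},s_k\rangle&\ge\sigma\langle g_k,s_k\rangle.\label{w2}
\end{align}
The first makes each step lower the function value, and the second makes each
step change the gradient.

\subsection{The search direction}

Building on Hager and Zhang \cite{HZ2005} and Yuan \cite{Y2009}, Li, Ni and
Zhang \cite{LNZ} introduced a modified Polak--Ribi\`ere--Polyak method, MPRP.
Its directions satisfy the angle condition
\begin{equation}\label{angle}
  \langle g_k,d_k\rangle\le-\mu\|g_k\|\|d_k\|
\end{equation}
with a constant $\mu>0$. Their main theorem is the following assertion.

\begin{claim}[{\cite[Theorem 4.2]{LNZ}}]
Let $f$ be continuously differentiable and bounded below, and let
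\eqref{w1}--\eqref{angle} hold for all $k$. Then $f(x_k)$ decreases to a
limit, and $g_k\to0$.
\end{claim}

The closest earlier result is the classical theorem that reaches this
conclusion under the further assumption that $\nabla f$ is uniformly
continuous on the level set $\{x:f(x)\le f(x_0)\}$. It goes back to Wolfe's
work \cite{W1969,W1971}; see \cite[Section 2.5]{F1987} and
\cite[Section 2.5]{SY2006}. The proof in \cite{LNZ} omits that assumption. It
extracts a subsequence, adds two Taylor expansions, and treats their
remainders as $o(\|s_k\|)$. Since the base points of these expansions move
with $k$, continuity of $\nabla f$ does not justify this step.

\subsection{Our contribution}

We do not prove the Claim as printed, since its last assertion is false. We
determine exactly when it holds.
\begin{itemize}
\item Under the hypotheses of the Claim, $g_k\to0$ if and only if $\nabla f$
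is uniformly continuous on the set of iterates. Convergence is proved by
counting the steps at which the gradient is large, with no Taylor expansion,
subsequence or auxiliary lemma. Convergence of $f(x_k)$ and global convergence
need no further assumption.
\item We give two counterexamples on the real line. One is in closed form. The
other is a run of the complete MPRP algorithm, for any admissible choice of
its parameters.
\end{itemize}

The ingredients of the convergence proof are classical. Its two inequalities
are those behind Wolfe's theorem, and using continuity to bound a step from
below is the idea of the reverse modulus of continuity in
\cite[Section 14.2]{OR1970}. The proof is much shorter than the argument in
\cite{LNZ}. Compared with the textbook proof it is only a modest streamlining,
but its hypothesis is necessary as well as sufficient. The finite-length
argument that we use for global convergence is familiar from trust-region
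theory, where continuity of the gradient likewise gives the lower limit and
uniform continuity gives the limit; see \cite{M1983} and the discussion in
\cite[Section 2.3]{PB}.

Our second counterexample follows the established practice of prescribing the
iterates and then fitting a function to them \cite{P1984,D2002}. Examples with
iterates escaping to infinity appear in \cite{PB,VP} for methods without a
line search. Diao \cite{Diao} gives such examples with Wolfe steps, but with
directions that violate \eqref{angle}.

Sections \ref{sec:beta} and \ref{sec:ls} record the facts about MPRP that are
needed to apply the theorem and to build the examples. Section \ref{sec:conv}
proves the theorem, independently of those facts. Section \ref{sec:ex}
contains the counterexamples, and Section \ref{sec:end} concludes.

\section{The formula for $\beta_k$}\label{sec:beta}

Given $\nu>1/4$ and $\kappa>0$, MPRP takes
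\begin{equation}\label{beta}
  \beta_k=\min\Big\{\max\{\tilde\beta_k,0\},\
      \frac{\kappa\|g_{k+1}\|}{\|d_k\|}\Big\},\qquad
  \tilde\beta_k=\frac{\langle g_{k+1},y_k\rangle}{\|g_k\|^2}
      -\frac{\nu\|y_k\|^2\langle g_{k+1},d_k\rangle}{\|g_k\|^4}.
\end{equation}
The directions therefore depend only on the sequence $\{g_k\}$. The bounds in
the next lemma are from \cite{LNZ} and rest on the argument of \cite{HZ2005}.
We prove them for completeness.

\begin{lemma}\label{lem:dir}
Put $b=1-\frac1{4\nu}$. For any nonzero vectors $g_0,g_1,\dots$, the
directions defined by \eqref{ncg} and \eqref{beta} satisfy
\begin{equation}\label{dir}
  \langle g_k,d_k\rangle\le-b\|g_k\|^2,\qquad \|d_k\|\le(1+\kappa)\|g_k\|,
\end{equation}
and hence \eqref{angle} with $\mu=b/(1+\kappa)$. When $n=1$, every sequence of
nonzero numbers $d_0,d_1,\dots$ arises in this way.
\end{lemma}

\begin{proof}
The bounds are clear for $k=0$. The second bound at $k+1$ follows from
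$0\le\beta_k\|d_k\|\le\kappa\|g_{k+1}\|$. For the first, we need
$\beta_k\langle g_{k+1},d_k\rangle\le\|g_{k+1}\|^2/(4\nu)$. We may assume that
the left side is positive, so that $0<\beta_k\le\tilde\beta_k$ and
$\langle g_{k+1},d_k\rangle>0$. With
$q=\langle g_{k+1},d_k\rangle y_k/\|g_k\|^2$,
\[
  \beta_k\langle g_{k+1},d_k\rangle
  \le\tilde\beta_k\langle g_{k+1},d_k\rangle
  =\langle g_{k+1},q\rangle-\nu\|q\|^2\le\frac{\|g_{k+1}\|^2}{4\nu}.
\]

Now let $n=1$ and take $g_0=-d_0$. Once $g_k$ and $d_k$ are fixed, the next
direction is a continuous function $\phi$ of $g_{k+1}$, and
$b\le-\phi(t)/t\le1+\kappa$ for $t\ne0$ by \eqref{dir}. By the intermediate
value theorem, $\phi$ maps each of the half-lines $t>0$ and $t<0$ onto the
other. Thus some $g_{k+1}\ne0$ gives the prescribed $d_{k+1}$.
\end{proof}

\section{The interpolation line search}\label{sec:ls}

This section is used only in Section \ref{sec:ex2}. The line search of
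\cite[Algorithm 1]{LNZ} assumes $0<2\rho<\sigma<1$. Put
\[
  \eta=\frac{\sigma}{2(\sigma-\rho)},\qquad
  \theta=1-\eta\in(0,\tfrac12),\qquad m_k=-\langle g_k,d_k\rangle>0.
\]
The initial bracket is $[0,t]$, where $t$ is the first of the step lengths
$a,2a,4a,\dots$ that violates \eqref{w1}. The pseudocode in \cite{LNZ} has
$a=2\eta$ and the accompanying text has $a=\eta$; we allow either value. From
a bracket $[0,t]$, the search tries the step length $\max\{c,\theta t\}$,
where
\[
  c=\frac t2\cdot\frac{tm_k}{f(x_k+td_k)-f(x_k)+tm_k}.
\]
A trial that violates \eqref{w1} replaces $t$, and a trial that satisfies both
\eqref{w1} and \eqref{w2} is returned. The remaining case, which moves the
left end of the bracket, will not occur below. When the rejected function
values are high, the search reduces to backtracking by the factor $\theta$.

\begin{lemma}\label{lem:ls}
Let $j\ge1$. Suppose that $\alpha_k=a\theta^j$ satisfies
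\eqref{w1}--\eqref{w2}, and that
\[
  f(x_k+a\theta^id_k)-f(x_k)\ge\frac{am_k}{2\theta}\qquad(0\le i<j).
\]
Then the line search returns $a\theta^j$.
\end{lemma}

\begin{proof}
Each $t=a\theta^i$ with $i<j$ increases $f$ and so violates \eqref{w1}. In
particular, the initial bracket is $[0,a]$. For each such $t$ we have
$c\le\frac t2\cdot\frac{am_k}{am_k/(2\theta)}=\theta t$, so the next trial is
$\theta t$.
\end{proof}

\section{Convergence of the Algorithm}\label{sec:conv}

The following theorem has exactly the hypotheses of the Claim.

\begin{theorem}\label{thm}
Let $f$ be continuously differentiable and bounded below, and let
\eqref{w1}--\eqref{angle} hold for all $k$. Put $X=\{x_k:k\ge0\}$. Then:
\begin{itemize}
\item[(a)] $f(x_k)$ decreases to a finite limit.
\item[(b)] $g_k\to0$ if and only if $\nabla f$ is uniformly continuous on $X$.
In particular, $g_k\to0$ if $X$ is bounded.
\item[(c)] $\liminf\|g_k\|=0$.
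\end{itemize}
\end{theorem}

\begin{proof}
Condition \eqref{angle} also holds with $s_k$ in place of $d_k$. Inserting it
into \eqref{w1} and \eqref{w2} gives
\begin{equation}\label{key}
  f(x_k)-f(x_{k+1})\ge\rho\mu\|g_k\|\|s_k\|,\qquad
  \|y_k\|\ge\frac{\langle y_k,s_k\rangle}{\|s_k\|}\ge(1-\sigma)\mu\|g_k\|.
\end{equation}
The first inequality and the lower bound on $f$ prove (a).

Let $\nabla f$ be uniformly continuous on $X$, and let $\varepsilon>0$. Choose
$\delta>0$ so that points of $X$ less than $\delta$ apart have gradients less
than $(1-\sigma)\mu\varepsilon$ apart. By \eqref{key},
\[
  \|g_k\|\ge\varepsilon\quad\text{implies}\quad\|s_k\|\ge\delta,
  \quad\text{and hence}\quad
  f(x_k)-f(x_{k+1})\ge\rho\mu\varepsilon\delta.
\]
By (a), this happens only finitely often. Thus $g_k\to0$. This applies to any
bounded $X$, whose closure is compact.

Conversely, let $g_k\to0$ and $\varepsilon>0$. The set
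$E=\{x_k:\|g_k\|\ge\varepsilon/2\}$ is finite. The gradients at any two points
of $X\setminus E$ differ by less than $\varepsilon$. For pairs with a point in
$E$, continuity of $\nabla f$ at the finitely many points of $E$ supplies a
common $\delta$. This proves (b).

If $\liminf\|g_k\|>0$, summing the first inequality in \eqref{key} gives
$\sum\|s_k\|<\infty$. Then $X$ is bounded, and (b) gives $g_k\to0$, a
contradiction. This proves (c).
\end{proof}

Since $X$ lies in the level set $\{x:f(x)\le f(x_0)\}$, part (b) contains the
classical theorem. For MPRP we obtain the following.

\begin{corollary}
Let $f$ be continuously differentiable and bounded below, and run \eqref{ncg}
and \eqref{beta} with any steps satisfying \eqref{w1}--\eqref{w2}. For every
$\varepsilon>0$, the stopping test $\|g_k\|_\infty<\varepsilon$ is met after
finitely many iterations. If the level set $\{x:f(x)\le f(x_0)\}$ is bounded,
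or if $\nabla f$ is uniformly continuous on it, then $g_k\to0$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:dir} gives \eqref{angle}. Apply parts (c) and (b) of Theorem
\ref{thm}.
\end{proof}

The non-Lipschitz test problem of \cite{LNZ} is
$\frac12\|Ax-v\|^2+\frac\lambda2\|x\|_p^p$ with $p=3/2$ and $\lambda>0$. Its
level sets are bounded, so MPRP does converge strongly on it.

\section{Counterexamples}\label{sec:ex}

In both examples, a long step from a point of small slope alternates with a
very short step from a point of large slope. The long steps carry the iterates
to infinity, while the total decrease of $f$ stays finite.

\subsection{A function in closed form}

The next result covers the values $\rho=0.1$ and $\sigma=0.4$ used in
\cite{LNZ}.

\begin{proposition}\label{prop:ex1}
Let $0<\rho\le1/4$ and $\rho<\sigma<1$. Define
\[
  f(x)=e^{-x}(2+\sin e^x)>0,\qquad
  x_{2j}=\log(2\pi4^j),\qquad x_{2j+1}=\log(2\pi4^j-\pi/2)\qquad(j\ge0).
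\]
Then $\{x_k\}$ is a run of \eqref{ncg} and \eqref{beta} that satisfies
\eqref{w1}--\eqref{angle} with $\mu=1$, and $g_{2j}\to1$.
\end{proposition}

\begin{proof}
Fix $j$ and write $T=2\pi4^j$ and $U=T-\pi/2$, so that $3T/4\le U<T$. Since
$f'(x)=\cos e^x-f(x)$, we have
\[
\begin{array}{c|ccc}
  k & f(x_k) & g_k & s_k\\ \hline
  2j & 2/T & 1-2/T & -\log(T/U)\\
  2j+1 & 1/U & -1/U & \log(4T/U)
\end{array}
\]
Thus $g_{2j}\to1$, and $g_ks_k<0<g_{k+1}s_k$ for every $k$. These signs give
\eqref{w2}. By Lemma \ref{lem:dir}, the directions computed from $\{g_k\}$
satisfy $g_kd_k<0$. Hence $\alpha_k=s_k/d_k$ is positive, and \eqref{angle}
holds with $\mu=1$.

The two steps in the table decrease $f$ by $2/T-1/U$ and $1/U-1/(2T)$, and
both amounts are at least $1/(2U)$. Moreover,
\[
  |g_{2j}s_{2j}|\le\log\Big(1+\frac{\pi}{2U}\Big)<\frac2U,\qquad
  |g_{2j+1}s_{2j+1}|\le\frac{\log(16/3)}{U}<\frac2U.
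\]
Therefore $f(x_k)-f(x_{k+1})\ge\frac14|g_ks_k|$ for all $k$, which gives
\eqref{w1}.
\end{proof}

The example also exhibits the faulty step in \cite{LNZ}. Here $s_{2j}\to0$,
but the Taylor remainder is not $o(|s_{2j}|)$:
\[
  \frac{f(x_{2j+1})-f(x_{2j})-g_{2j}s_{2j}}{|s_{2j}|}\longrightarrow
  1-\frac2\pi.
\]

\subsection{MPRP with its own line search}\label{sec:ex2}

In Proposition \ref{prop:ex1} we chose the Wolfe steps freely, as the Claim
permits. Using the particular line search of \cite{LNZ} does not restore
strong convergence.

\begin{proposition}
Let $0<2\rho<\sigma<1$, $\nu>1/4$ and $\kappa>0$. There is a positive function
$f\in C^\infty(\mathbb{R})$ on which MPRP with the line search of Section
\ref{sec:ls}, started at $x_0=0$ and run without a stopping test, has
$|g_k|\ge1/(1+\kappa)$ for every odd $k$.
\end{proposition}

\begin{proof}
We first prescribe the run. Choose numbers $d_k$ and integers $j_k$ with
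\[
  \frac1{k+1}<d_k<\frac2{k+1},\quad j_k=1\quad(k\text{ even}),\qquad
  -2<d_k<-1,\quad j_k=k\quad(k\text{ odd}),
\]
such that the $d_k$ are linearly independent over the field
$\mathbb{Q}(\theta)$. This is possible because each successive choice has to
avoid only a countable set. Lemma \ref{lem:dir} provides nonzero numbers $g_k$
that produce these directions, and \eqref{dir} gives
\[
  |g_k|\ge\frac{|d_k|}{1+\kappa},\qquad
  0<m_k=-g_kd_k\le\frac{d_k^2}{b}\le\frac4b.
\]
In particular, $|g_k|\ge1/(1+\kappa)$ for odd $k$. Put
$\alpha_k=a\theta^{j_k}$, $x_0=0$ and $x_{k+1}=x_k+\alpha_kd_k$. The forward
steps have infinite sum and the backward steps have finite sum, so
$x_k\to+\infty$. The product $\alpha_km_k$ is $O((k+1)^{-2})$ for even $k$ and
$O(\theta^k)$ for odd $k$. Hence $f_k=\sum_{l\ge k}\alpha_lm_l$ is finite,
positive and decreasing in $k$.

We next fit a function to these data. The intended trial points are
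\[
  z_{k,i}=x_k+a\theta^id_k=a\Big(\sum_{l<k}\theta^{j_l}d_l+\theta^id_k\Big),
  \qquad 0\le i\le j_k.
\]
Here $z_{k,j_k}=x_{k+1}$, and we call the points with $i<j_k$
\emph{rejected}. By linear independence, the $z_{k,i}$ are distinct and differ
from $x_0$. Since $|z_{k,i}-x_k|\le2a$, a bounded interval contains only
finitely many of them. We can therefore choose disjoint open intervals
$I_k\ni x_k$ of length at most $1$ that contain no rejected point and on which
$\ell_k(x)=f_k+g_k(x-x_k)$ is positive. Take smooth functions
$\chi_k:\mathbb{R}\to[0,1]$, compactly supported in $I_k$ and equal to $1$
near $x_k$, and set
\[
  f=H+\sum_{k\ge0}\chi_k\cdot(\ell_k-H),\qquad H=f_0+\frac{2a}{b\theta}.
\]
The sum is locally finite, so $f$ is smooth. It is positive, since on $I_k$ it
is a convex combination of $H$ and $\ell_k$, and elsewhere it equals $H$. Also
$f(x_k)=f_k$ and $f'(x_k)=g_k$.

Finally, we check that the algorithm follows the prescribed run. The step
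$\alpha_k$ satisfies \eqref{w1} because $f_{k+1}=f_k-\alpha_km_k$, and it
satisfies \eqref{w2} because $g_{k+1}d_k>0>g_kd_k$. At a rejected point,
\[
  f(z_{k,i})-f(x_k)\ge H-f_0=\frac{2a}{b\theta}\ge\frac{am_k}{2\theta}.
\]
By Lemma \ref{lem:ls}, the line search from $x_k$ along $d_k$ returns
$\alpha_k$. By the choice of $g_{k+1}$, the next direction is $d_{k+1}$. Since
$d_0=-g_0$, induction on $k$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:end}

For a continuously differentiable function that is bounded below, the weak
Wolfe conditions and the angle condition give convergence of the function
values and global convergence. They do not give strong convergence, even for
the complete MPRP algorithm on a smooth function of one variable. Strong
convergence holds exactly when the gradient is uniformly continuous on the
iterates. In that case every step with a large gradient lowers $f$ by a fixed
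amount, so there can be only finitely many such steps.

\end{document}
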